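# The Price of Degree in Black-Box Trustworthy Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo estimator given by a polynomial of degree $d$ can be equipped with a proof of correctness, but the known construction turns $N$ samples into about $dN$ evaluations of the polynomial. We show that the factor $d$ is necessary when the polynomial is accessed only through evaluations, only its relative variance is bounded, and $d$ is at least a constant times $\log N$. This holds for any number of rounds, unless the verifier itself makes $\Omega(N)$ evaluations. For exact sums over $\{0,1\}^n$ in the same model, with $d\gg n$, a large field and vanishing error, the optimal factor is asymptotically $d/2$. A new one-message protocol attains it. We also determine the cost of *correcting* errors in one round with evaluation points fixed in advance, when $t\le M/4$ of $M$ workers are faulty. The overhead is $\Theta(\min\{d,1+t\})$. For zero–one estimators with relative error $\epsilon$ and messages of $c$ bits, where $c$ is at least polylogarithmic, it is $\min\{d,\,1+t\epsilon+t/\sqrt{cM}\}$ up to logarithmic factors.

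## 1 Introduction

What does it cost to make a Monte Carlo estimate trustworthy? If a random variable has critical ratio $\mathbb E[W^2]/\mathbb E[W]^2\le R$, then on the order of $N=R/\epsilon^2$ samples give its mean to relative error $\epsilon$. Harviainen, Kaski, and Koivisto [9] showed how to delegate the sampling to untrusted agents when $W$ is a polynomial of degree $d$ in random bits. Their verifier evaluates the polynomial only about $\sqrt N$ times, and errors made by some of the agents can even be corrected. The agents, however, evaluate it about $dN$ times.

This factor matters in applications. In the model counting example of [9], the degree exceeds the size of the input formula. The same factor appears in Williams's multipoint evaluation protocol [16], in its distributed form [3], and in the sum-check protocol [13]. Each time it comes from interpolation, and one could hope that it is avoidable for Monte Carlo, where we may choose the sample points and only need an approximate answer.

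In this paper, we ask whether the factor $d$ is necessary. We study schemes that, like the one in [9], use the polynomial only by evaluating it at points over a finite field. For degrees at least a constant times $\log N$, the answer is yes. Either the verifier makes $\Omega(N)$ evaluations, so that delegation saves it only a constant factor, or the honest prover makes $\Omega(dN)$. Interaction, private coins, adaptivity, and long proofs do not help. For exact sums with degree much larger than the number of variables, we also find the leading constant, which is half of what the standard protocols use.

The lower bounds rest on one algebraic fact. A lemma of Aaronson and Wigderson [1] implies that $e$ evaluations of a random extension of individual degree at least two carry information about at most $e$ values on the Boolean cube [6, 8]. Juma et al. [10] proved a related lower bound for computing the sum without a prover. These bounds do not grow stronger with the degree. We show that $e$ evaluations *outside* an $m$-dimensional cube reach at most $2e/(d-2m)$ of its values. A prover can lie about any other value, unless the verifier looks at that very point.

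We then turn to error correction with $t$ faulty workers. For exact recovery, Lagrange coded computing pays a factor of order $d$ and is optimal among schemes that encode their inputs linearly [18], while replication pays $2t+1$ [5]. Approximate recovery has been studied without redundancy [17] and with replication along expanders [11]. We allow arbitrary evaluation points, messages, and decoders. Under a variance bound alone, the better of interpolation and replication turns out to be optimal. For zero–one estimators both can be beaten, and we determine the optimal overhead up to logarithmic factors.

Section 2 sets up the model and proves the algebraic lemma. Sections 3 and 4 treat error detection and error correction, respectively. Section 5 discusses the limits of the results.

## 2 Hiding values from evaluations

### 2.1 Estimators as black boxes

Fix $R\ge4$ and $0<\epsilon\le1/20$, and put
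$$N:=R/\epsilon^2,\qquad L:=\lceil\log_2N\rceil+4 .$$
In all statements about estimators we assume that
$$n\ge L,\qquad d\ge3L,\qquad \Lambda\ge N,\qquad q>5Nd\Lambda, \tag{1}$$
where $q$ is a prime, and we write $\mathbb F:=\mathbb Z/q\mathbb Z$. Degree always means total degree.

**Definition 1.** An *estimator* is a polynomial $f\in\mathbb F[x_1,\dots,x_n]$ of degree at most $d$ with the following properties. Its values on $\{0,1\}^n$ lie in $\{0,1,\dots,\Lambda\}$. Read as integers at a uniformly random point of $\{0,1\}^n$, they have mean $\mu>0$ and critical ratio at most $R$. The estimator is *zero–one* if these values lie in $\{0,1\}$. A number is *accurate* if it lies within $\epsilon\mu$ of $\mu$.

All agents know the parameters but access $f$ only through *evaluations* at points of $\mathbb F^n$. We count these evaluations.

Our upper bounds use the following variant of the construction in [9]. Draw $u_1,\dots,u_K$ and $w_1,\dots,w_b$ independently and uniformly from $\{0,1\}^n$, and define the *batch sums*
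$$v_i:=\sum_{j=1}^b f(u_i\oplus w_j),\qquad i=1,\dots,K .$$
The $Kb$ sample points are pairwise independent, and those within one batch are mutually independent. By Chebyshev's inequality, for $\eta>0$,
$$\Pr\Big(\Big|\frac1{Kb}\sum_iv_i-\mu\Big|>\eta\mu\Big)\le\frac{R}{\eta^2Kb}. \tag{2}$$

Extend $\oplus$ to field elements by $x\oplus0:=x$ and $x\oplus1:=1-x$. Let $\lambda:\mathbb F\to\mathbb F^n$ be the curve of degree less than $K$ with $\lambda(i)=u_i$. Then
$$\phi(\xi):=\sum_{j=1}^bf(\lambda(\xi)\oplus w_j) \tag{3}$$
has degree at most $(K-1)d$ and satisfies $\phi(i)=v_i$. One value of $\phi$ costs $b$ evaluations. If $b\le5N$, then $v_i<q$, so $\phi(i)$ determines the integer $v_i$.

### 2.2 Pinned points

**Definition 2.** Let $Q\subseteq\mathbb F^m\setminus\{0,1\}^m$ be finite. A point $z\in\{0,1\}^m$ is *free* if some polynomial $\Delta_z$ of degree at most $d$ equals $1$ at $z$ and vanishes on $Q$ and on the rest of $\{0,1\}^m$. Otherwise $z$ is *pinned* by $Q$.

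**Lemma 1.** *Over any field, if $d\ge2m$, then $Q$ pins at most $|Q|/\kappa$ points, where*
$$\kappa:=\lfloor d/2\rfloor-m+1 .$$
*If $d\ge3m$, then $\kappa\ge d/6$.*

The proof applies the classical residuation argument for Hilbert functions to a quadric through the cube.

*Proof.* Let $Z$ be the set of pinned points. For a set $S$, let $E_j(S)$ be the space of functions on $S$ given by polynomials of degree at most $j$. Put $h(j):=\dim E_j(Q)$, with $h(j)=0$ for $j<0$.

Suppose a polynomial of degree at most $d-m$ vanishes on $Q$ but not at $z\in\{0,1\}^m$. Multiplying it by the multilinear indicator of $z$ and rescaling shows that $z$ is free. Thus every such polynomial that vanishes on $Q$ also vanishes on $Z$, and
$$\dim E_j(Q\cup Z)=h(j)\qquad\text{for }j\le d-m. \tag{4}$$

Next we claim that
$$\dim E_j(Q\cup Z)\ge|Z|+h(j-2)\qquad\text{for }j\ge m. \tag{5}$$
These dimensions are ranks of evaluation matrices, so we may pass to an infinite extension field. Each point of $Q$ has a coordinate outside $\{0,1\}$. We can therefore choose $\gamma_1,\dots,\gamma_m$, avoiding $|Q|$ hyperplanes, so that
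$$g(x):=\sum_{i=1}^m\gamma_i\,x_i(1-x_i)$$
has no zero on $Q$. The polynomial $g$ vanishes on the cube.

For $j\ge m$, restriction from $E_j(Q\cup Z)$ to the functions on $Z$ is onto, by multilinear interpolation. Its kernel contains the products of $g$ with all polynomials of degree at most $j-2$. As $g$ has no zero on $Q$, these products span a space of dimension $h(j-2)$. This proves (5).

By (4) and (5), we have $h(j)\ge|Z|+h(j-2)$ for $m\le j\le d-m$. Summing over the $\kappa$ values $j=d-m,\,d-m-2,\dots$ in this range gives $|Q|\ge h(d-m)\ge\kappa|Z|$. ∎

By a *random extension* of a function on $\{0,1\}^m$ we mean a uniformly random polynomial in $x_1,\dots,x_m$ of degree at most $d$ that agrees with the function. When $m<n$, we identify each evaluation point with its first $m$ coordinates.

## 3 Detecting errors

In a *protocol*, a verifier and a prover exchange any number of messages, toss private coins, and choose evaluation points adaptively. In the end the verifier outputs a number or "untrusted". We write $V$ and $P$ for the largest numbers of evaluations that the verifier and the prover make in an honest execution.

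### 3.1 A prover that lies once

Fix $a\in\mathbb F$. Let $f^0$ be a random extension of the constant $1$ on $\{0,1\}^m$. For $z\in\{0,1\}^m$, let $f^z$ be a random extension of the *spike* that equals $1+a$ at $z$ and $1$ elsewhere. The *$z$-liar* runs the honest prover, except that it uses the value $1$ whenever it evaluates at $z$.

**Lemma 2.** *Let $d\ge2m$ and let $\mathcal E$ be a set of outputs. For some $z\in\{0,1\}^m$,*
$$\Pr(\text{output in }\mathcal E\text{ on }f^z\text{ with the }z\text{-liar})\ \ge\ \Pr(\text{honest output in }\mathcal E\text{ on }f^0)-\frac{V+(P+V)/\kappa}{2^m}.$$

*Proof.* The *record* of an execution consists of the coins of both agents, their evaluation points, and the values they use. It determines the output. Fix a record of an honest execution on $f^0$, and let $Q$ be the set of its evaluation points outside the cube. Call $z$ *exposed* in the record if $Q$ pins $z$ or the verifier evaluates at $z$. By Lemma 1, at most $V+(P+V)/\kappa$ points are exposed.

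Let $z$ be unexposed, and condition on the recorded coins. The honest execution on $f^0$ produces the record exactly when $f^0$ has the recorded values on $Q$. The execution on $f^z$ with the $z$-liar produces it exactly when $f^z$ has those values on $Q$, because all recorded evaluations on the cube again yield $1$.

Adding $a\Delta_z$ is a bijection from the extensions of the constant to the extensions of the spike, and it preserves the values on $Q$. Hence the record has the same probability in both executions. Sum over the records whose output is in $\mathcal E$ and in which $z$ is unexposed, and average over $z$. ∎

### 3.2 Verifiable approximation schemes

**Definition 3.** A protocol *verifies the mean* if the following holds for every estimator. With the honest prover, the output is accurate with probability at least $3/4$. With any prover, the output is an inaccurate number with probability at most $1/2$.

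**Theorem 3.** *Assume (1). Every protocol that verifies the mean with $V\le N/1200$ has $P=\Omega(dN)$. There is such a protocol with $P=O(dN)$ and $V=O(\sqrt N)$ once $N$ is large enough.*

*Proof.* Let $D=2^m$ be the largest power of two not exceeding $N/72$, and put $a:=\lfloor\sqrt{RD/2}\rfloor$. Then $1\le m\le L$ and $1+a\le N$. The spike has critical ratio at most $1+a^2/D\le R$, so $f^0$ and all $f^z$ are estimators. Their means are $1$ and $1+a/D$, where
$$\frac aD\ge\frac12\sqrt{\frac R{2D}}\ge3\epsilon .$$
Since $(1-\epsilon)(1+3\epsilon)>1+\epsilon$, no number is accurate for both.

Apply Lemma 2 with $\mathcal E=[1-\epsilon,1+\epsilon]$ and $\kappa\ge d/6$. This gives
$$V+\frac{6(P+V)}d\ \ge\ \frac D4\ >\ \frac N{576}.$$
If $V\le N/1200$, then $P+V>dN/7200$. As $d\ge45$, it follows that $P\ge dN/10^4$.

For the upper bound we follow [9]. Take $K=b=\lceil2\sqrt N\rceil$. The verifier sends the $u_i$ and $w_j$, and the prover returns the polynomial (3), using at most $Kdb$ evaluations. The verifier tests it at a random element of $\mathbb F$, using $b$ evaluations, and outputs the claimed sample average if the test passes. By (2), the true sample average is inaccurate with probability at most $1/4$. A wrong polynomial passes with probability at most $Kd/q\le1/4$. ∎

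**Remark 1.** The $z$-liar is as efficient as the honest prover. The lower bound therefore persists if soundness is only required against efficient provers. The proof also applies unchanged to several provers and to proofs that the verifier reads only in part, with $P$ counting the evaluations of all provers.

### 3.3 Example: Exact sums and the constant one half

Consider verifying $\sum_{x\in\{0,1\}^n}f(x)$ for an arbitrary $f\in\mathbb F[x_1,\dots,x_n]$ of degree at most $d$. Here we do not assume (1). A protocol has *error* $\delta$ if the honest output is the sum with probability at least $1-\delta$, and no prover causes a wrong sum with probability above $\delta$. When only the total degree is known, Williams's protocol [16] and the sum-check protocol [13] use about $d2^n$ evaluations.

**Theorem 4.** *Let $0<\delta<1/2$.*

*(i) If $d\ge2n$, then every protocol with error $\delta$ satisfies*
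$$P+V\ge\big(\lfloor d/2\rfloor-n+1\big)\big((1-2\delta)2^n-V\big).$$

*(ii) If $1\le k\le n$ and $q\ge16k^24^k(d+k)/\delta$, then there is a protocol with error $\delta$ that has*
$$P=\big(\lfloor d/2\rfloor+1\big)2^n,\qquad V=2^{n-k},$$
*and whose only message consists of $(\lfloor d/2\rfloor+1)2^k$ field elements.*

Thus, over large fields, the optimal prover cost is $(\frac12+o(1))\,d2^n$ when $d/n\to\infty$, $\delta\to0$, and $1\le V=o(2^n)$.

The proof of Lemma 1 suggests how to attain the bound: use a curve on which the quadrics $x_i(1-x_i)$ are all proportional. Curves of higher genus were used in such protocols by Rubinstein [14], there to reduce the alphabet size. Put
$$G(y):=\sum_{w\in\{0,1\}^{n-k}}f\Big(\frac{1-y_1}2,\dots,\frac{1-y_k}2,w\Big)$$
and consider the curve
$$y_i^2=1+i\tau,\qquad i=1,\dots,k. \tag{6}$$
Reducing by (6) writes $G$ as $\sum_{S\subseteq\{1,\dots,k\}}G_S(\tau)\,y_S$, where $y_S:=\prod_{i\in S}y_i$ and $\deg G_S\le\lfloor d/2\rfloor$. At $\tau=0$ the solutions of (6) are $\{\pm1\}^k$, so the desired sum is $2^kG_\emptyset(0)$. Let $\Gamma$ be the set of $\tau\in\mathbb F$ for which all $1+i\tau$ are nonzero squares.

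**Algorithm H**

**H1** Receive polynomials $\tilde G_S$ of degree at most $\lfloor d/2\rfloor$, one for each $S$.

**H2** Draw $\tau\in\Gamma$ uniformly at random and find a solution $y$ of (6).

**H3** Compute $G(y)$ with $2^{n-k}$ evaluations.

**H4** If $G(y)=\sum_S\tilde G_S(\tau)y_S$, output $2^k\tilde G_\emptyset(0)$. Otherwise output "untrusted".

*Proof of Theorem 4.* Part (i) is Lemma 2 with $m=n$, $a=1$, and $\mathcal E=\{2^n\}$.

For (ii), we first bound $|\Gamma|$. Let $\chi$ be the quadratic character of $\mathbb F$. Weil's bound states that $|\sum_\tau\chi(g(\tau))|\le(\deg g-1)\sqrt q$ for nonconstant squarefree $g$ [12, Theorem 5.41]. Expanding $2^{-k}\sum_\tau\prod_i(1+\chi(1+i\tau))$ and discounting the $k$ roots gives
$$|\Gamma|\ge q2^{-k}-k\sqrt q-k\ge q2^{-k-1}.$$

For $\tau\in\Gamma$, the solutions of (6) form a product of $k$ two-element sets. The values of $G$ on this product cost $2^n$ evaluations, and they determine all $G_S(\tau)$ by multilinear interpolation. Doing this for $\lfloor d/2\rfloor+1$ elements of $\Gamma$ yields the polynomials $G_S$, which always pass H4.

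Suppose now that $\tilde G_S\ne G_S$ for some $S$, and put $\psi:=\sum_S(\tilde G_S-G_S)\,y_S$. No nonempty product of distinct factors $1+i\tau$ is a square in $\mathbb F(\tau)$. So (6) defines a field extension of $\mathbb F(\tau)$ with basis $\{y_S\}$, and $\psi$ is a nonzero element of it.

The norm of $\psi$ is the product of its $2^k$ images under sign changes of the $y_i$. It is a nonzero polynomial in $\tau$. Giving $\tau$ weight $1$ and each $y_i$ weight $1/2$ shows that its degree is at most $2^{k-1}(d+k)$. If H4 accepts, then the norm vanishes at the chosen $\tau$. This has probability at most $2^{k-1}(d+k)/|\Gamma|\le4^k(d+k)/q\le\delta$. ∎

## 4 Correcting errors

We now require an accurate output in spite of errors. As with Reed–Solomon decoding in [3, 9], the guarantee must hold for every choice of faulty workers, even one made after seeing all the samples.

**Definition 4.** A *scheme* draws a random seed, independently of $f$. For each of $M$ workers, the seed fixes at most $B$ evaluation points and a map from their values to a $c$-bit message. It also fixes a decoder that maps the $M$ messages to a number. The scheme *succeeds* if this number is accurate however at most $t$ messages are altered. It *corrects $t$ errors* for a class of estimators if it succeeds with probability at least $3/4$ for each of them. Its *overhead* is $\rho:=MB/N$.

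Throughout this section we assume (1) and
$$M\le N,\qquad 0\le t\le M/4,\qquad c\ge\log_2q. \tag{7}$$

### 4.1 Interpolation or replication

**Theorem 5.** *Under (1) and (7), the least overhead of a scheme that corrects $t$ errors for all estimators is $\Theta(\min\{d,1+t\})$.*

*Proof.* Both upper bounds use $B=b=\lceil4N/K\rceil$ and recover all batch sums exactly, so they succeed with probability at least $3/4$ by (2). In the first, $K=\lceil M/(2d)\rceil$ and worker $j$ sends $\phi(j)$. Since $\deg\phi<M/2$, Reed–Solomon decoding corrects $t$ errors, and $\rho=O(d)$. In the second, $K=\lfloor M/(2t+1)\rfloor$, and each batch goes to $2t+1$ workers, whose majority is taken. Here $\rho=O(1+t)$.

For the lower bound, take $D$, $a$, $f^0$, and $f^z$ as in the proof of Theorem 3. Fix a seed. Let $Q$ be the set of scheduled points outside the cube, and let $r_z$ be the number of workers that evaluate at $z$. Call $z$ *guarded* if $Q$ pins it or $r_z>t$. At most $6MB/d+MB/(t+1)$ points are guarded.

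If $z$ is unguarded, couple the two instances by $f^z=f^0+a\Delta_z$. Their honest messages then differ for at most $t$ workers, so the scheme cannot succeed on both. Averaged over the seed and a uniform $z$, the two success probabilities add up to at least $3/2$. Hence $z$ is guarded with probability at least $1/2$, and
$$\frac{6MB}d+\frac{MB}{t+1}\ge\frac D2>\frac N{288}.\qquad∎$$

### 4.2 Pooling for zero–one estimators

The spike owes its effect to one very large value. Without such values, a few wrong batch sums do no harm, and the overhead can be much smaller.

**Theorem 6.** *Assume (1), (7), and $c\ge C_0L^3$ for a sufficiently large absolute constant $C_0$. Put*
$$\rho^*:=\min\Big\{d,\ 1+t\epsilon+\frac t{\sqrt{cM}}\Big\}.$$
*The least overhead of a scheme that corrects $t$ errors for all zero–one estimators is $\Omega(\rho^*)$ and $O(L^3\rho^*)$.*

For the upper bound, the workers report sums of the $v_i$ over subsets of batches, which we call *pools*. The decoder halves the number of wrong batch sums in each stage. This idea comes from Spielman's error-reducing codes [15], and the median rule comes from the count sketch [4].

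**Lemma 7.** *Let $K$ and $s$ be powers of two with $2s\le K$ and $M/2\le K\le N$. Each worker can be assigned $O(L^2+KL/M)$ pools, of total size $O\big((KL/M)(L+t/s)\big)$, so that the following holds. From the pool sums of any $v\in\mathbb Z^K$, with those of any $t$ workers altered, one can compute in polynomial time a vector that differs from $v$ in fewer than $s$ entries.*

*Proof.* There is one stage for each $k=K,K/2,\dots,2s$. For a large constant $C$, put
$$\alpha:=CL(k+t),\qquad\ell:=\lceil20\alpha/M\rceil,\qquad\pi:=\frac\alpha{k\ell M}\le\frac1{20k}.$$
In stage $k$, each worker gets $\ell$ pools, and each pool contains each index independently with probability $\pi$.

Fix a set $J$ of $t$ workers, and index sets $S$ and $U$ of sizes $k$ and $k/2$. A pool is *clean for $i$* if it contains $i$, avoids $S\setminus\{i\}$, and belongs to a worker outside $J$.

Let $A_1$ count the incidences between $U$ and the pools of this stage. Let $A_2$ count the pools of workers outside $J$ that meet $S\cup U$ in exactly one index, that index being in $U$. Both counts are binomial, with
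$$\mathbb E[A_1]=\frac\alpha2,\qquad\mathbb E[A_2]\ge\frac34\cdot\frac{37}{40}\cdot\frac\alpha2>0.34\,\alpha .$$
By Chernoff bounds, $A_1<0.6\alpha$ and $A_2>0.3\alpha$ except with probability $2e^{-\Omega(\alpha)}$. In that case $A_2>A_1/2$, so for some $i\in U$ more than half of the pools containing $i$ are clean for $i$.

There are at most $2^{2L(k+t)}$ triples $(J,S,U)$. For large $C$, a union bound shows that the following holds with probability at least $9/10$: in every stage and for all $J$ and $S$, fewer than $k/2$ indices lack a clean majority.

The decoder starts from $\hat v=0$. In stage $k$, each pool containing $i$ proposes a value for $v_i$, namely its reported sum minus the current values $\hat v_{i'}$ of its other members. All entries are then replaced simultaneously by the medians of their proposals. An entry with no proposal is kept.

Suppose at most $k$ entries were wrong before the stage, and let $S$ contain them. Every clean pool proposes the right value, so fewer than $k/2$ entries are wrong afterwards. By induction, fewer than $s$ are wrong at the end.

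Finally, summing $\ell$ over the stages gives $O(L^2+KL/M)$ pools per worker. Their expected total size is
$$\sum_k\frac{CKL}M\Big(1+\frac tk\Big)\le\frac{CKL}M\Big(L+\frac ts\Big).$$
The right side is at least $CL/2$. By a Chernoff bound, with probability at least $9/10$ no worker exceeds twice this amount. ∎

*Proof of the upper bound in Theorem 6.* Theorem 5 already gives overhead $O(d)$. For the other term, let $C_1$ and $C_2$ be large constants. Let $K$ be the largest power of two not exceeding $\min\{N,cM/(C_1L^2)\}$. Let $s$ be the largest power of two not exceeding $\min\{\sqrt K,1/\epsilon\}$, and put $b:=\lceil C_2NL/K\rceil$.

If $C_0$ is large relative to $C_1$, then $K\ge\max\{4,M/2\}$, so Lemma 7 applies. A pool sum takes $O(L)$ bits. Each message thus has $O(L^3+KL^2/M)$ bits, which is at most $c$ for large $C_0$ and $C_1$. The overhead is
$$O\Big(\frac{bKL}N\Big(L+\frac ts\Big)\Big)=O\Big(L^3\Big(1+t\epsilon+\frac t{\sqrt{cM}}\Big)\Big).$$

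The decoder computes $\hat v$ and clips its entries to the interval between the $s$th smallest and the $s$th largest of them. It outputs their sum divided by $Kb$. Fewer than $s$ entries of $\hat v$ are wrong, so the interval lies within $[\min_iv_i,\max_iv_i]$. The clipped vector differs from $v$ in at most $3s$ entries.

Each $v_i$ is binomial with parameters $b$ and $\mu$. By Bernstein's inequality and a union bound, with probability at least $7/8$ all $v_i$ lie within $O(\sqrt{b\mu L}+L)$ of $b\mu$. The critical ratio of a zero–one estimator is $1/\mu$, so $Kb\mu\ge C_2L/\epsilon^2$. On this event, whatever the faulty workers send, the output differs from the sample average by at most
$$\mu\cdot O\Big(\frac{s\sqrt{b\mu L}+sL}{Kb\mu}\Big)=\mu\cdot O\Big(\frac\epsilon{\sqrt{C_2}}\Big)\le\frac{\epsilon\mu}2 .$$
Here we used $s\le\sqrt K$ for the first term and $s\le1/\epsilon$ for the second. By (2), the sample average is within $\epsilon\mu/2$ of $\mu$ with probability at least $7/8$. ∎

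### 4.3 A matching lower bound

We bound the influence of each value on a robust decoder. Few values are pinned or widely replicated. Every other value reaches only a few messages, and the messages together carry limited information.

*Proof of the lower bound in Theorem 6.* Let $X_z$, for $z\in\{0,1\}^L$, be independent Bernoulli variables with mean $p$, and let $f$ be a random extension of $X$. We let $p$ range from $p_0:=2/R$ to $p_1:=(1+6\epsilon)p_0\le0.65$. Since $2^L\ge16N$, Chebyshev's inequality gives $|\mu-p|\le\epsilon p$ with probability at least $31/32$. In that case $f$ is a zero–one estimator. Its accurate outputs lie below $\theta:=(1+3\epsilon)p_0$ when $p=p_0$, and above $\theta$ when $p=p_1$.

Let $Y$ be the vector of honest messages. For a message vector $y$, let $\operatorname{dist}(y)$ be the least number of messages that must be changed to make the decoder's output at most $\theta$, or $\infty$ if this is impossible. Put
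$$T(y):=\min\{1,\ \operatorname{dist}(y)/(t+1)\}.$$
On the event above, success forces $T(Y)=0$ at $p_0$ and $T(Y)=1$ at $p_1$. We can therefore fix a seed for which $\mathbb E_{p_1}[T(Y)]-\mathbb E_{p_0}[T(Y)]\ge7/16$.

The Margulis–Russo identity for product measures states that
$$\frac{\mathrm d}{\mathrm dp}\mathbb E_p[T(Y)]=\frac1{p(1-p)}\sum_z\operatorname{Cov}_p(T(Y),X_z).$$
By the mean value theorem, some $p\in[p_0,p_1]$ satisfies
$$\sum_z\operatorname{Cov}_p(T(Y),X_z)\ge\frac1{40\epsilon}. \tag{8}$$

Define $Q$ and $r_z$ as in the proof of Theorem 5. For a parameter $r>0$, let $H$ consist of the points that are pinned or have $r_z>r$. By Lemma 1, $|H|\le MB(6/d+1/r)$. By the Cauchy–Schwarz inequality, the points of $H$ together contribute at most $\sqrt{p|H|}$ to (8).

Now let $z\notin H$. Adding $\Delta_z$ changes $X_z$ from $0$ to $1$ and preserves every scheduled evaluation except those at $z$. So the messages of the workers that do not evaluate at $z$ are jointly independent of $X_z$.

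Let $Y'$ be $Y$ with the remaining $r_z$ messages set to zero. Then $Y'$ is a function of $Y$ that is independent of $X_z$, and $|T(Y)-T(Y')|\le r_z/(t+1)$. With $\beta_z:=\mathbb E[X_z\mid Y]$, we get
$$\operatorname{Cov}_p(T(Y),X_z)=\mathbb E\big[(T(Y)-T(Y'))(\beta_z-p)\big]\le\frac{r_z}{t+1}\,\mathbb E|\beta_z-p| .$$

Since $\mathbb E[\beta_z]=p$, we have $\mathbb E|\beta_z-p|=2\,\mathbb E[(p-\beta_z)_+]$. For $\beta\le p$, the Bernoulli divergence satisfies $\mathrm{KL}(\beta\|p)\ge(p-\beta)^2/(2p)$. Hence
$$\mathbb E|\beta_z-p|\le\min\Big\{2p,\ \sqrt{8p\,I(X_z;Y)}\Big\},$$
where $I$ is mutual information in nats.

The $X_z$ are independent and $Y$ has $cM$ bits, so $\sum_zI(X_z;Y)\le cM$. Also $\sum_zr_z\le MB$ and $\sum_{z\notin H}r_z^2\le rMB$. By Cauchy–Schwarz, the points outside $H$ contribute at most
$$\frac1{t+1}\min\Big\{2pMB,\ \sqrt{8p\cdot rMB\cdot cM}\Big\},$$
and they contribute nothing if $r<1$. Since $pMB\le3\rho/\epsilon^2$, inequality (8) yields
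$$\frac1{40}\le\sqrt{3\rho\Big(\frac6d+\frac1r\Big)}+\frac1{t+1}\min\Big\{\frac{6\rho}\epsilon,\ \sqrt{24\rho\,rcM}\Big\},$$
where the last term can be dropped if $r<1$.

We use three choices of $r$. Taking $r=1/2$ gives $\rho=\Omega(1)$. Letting $r\to\infty$ gives $\rho=\Omega(\min\{d,t\epsilon\})$. Taking $r=(t+1)/\sqrt{cM}$ bounds the last term by $\sqrt{24\rho/r}$ and gives $\rho=\Omega(\min\{d,t/\sqrt{cM}\})$. Together these give $\rho=\Omega(\rho^*)$. ∎

### 4.4 Example: Model counting and rejection sampling

The estimator for disjunctive normal forms in [9] takes the values zero and one, and its critical ratio is of the order of the number of clauses. By Theorem 6, up to $\min\{\sqrt{cM},\,1/\epsilon,\,M/4\}$ faulty workers can be tolerated with polylogarithmic overhead. Interpolation pays the degree for this, and replication pays the number of faulty workers.

The pooling scheme evaluates only at Boolean points and never uses the degree. It therefore also estimates the acceptance probability of any rejection sampler that uses a bounded number of random bits and accepts with probability at least $1/R$. No low-degree circuit for the sampler is needed.

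## 5 Concluding remarks

We showed that, given only evaluation access and a bound on the critical ratio, the degree overhead of trustworthy Monte Carlo is optimal for $d\ge3L$. The reason is that each value the verifier does not read must be pinned, and pinning costs $\Omega(d)$ evaluations per value.

The hypotheses show where savings may still be found. Our hard instances are random polynomials, which need not have small circuits, so the bounds do not restrict protocols that work gate by gate [7]. The hard instance of Theorem 3 has a heavy tail. For bounded variables, interactive proofs can reduce the verifier's sample size without any use of the degree [2].

Two questions remain within the model. What is the optimal overhead for degrees below logarithmic, where the values on the cube can no longer be chosen freely? And does the lower bound of Theorem 6 persist when each worker may choose its evaluation points adaptively?

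## References

[1] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 2009.

[2] N. Amir, O. Goldreich, and G. N. Rothblum. Doubly sub-linear interactive proofs of proximity. *ITCS*, 2025.

[3] A. Björklund and P. Kaski. How proofs are prepared at Camelot. *PODC*, 2016.

[4] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[5] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. *ICML*, 2018.

[6] M. Chen, A. Chiesa, T. Gur, J. O'Connor, and N. Spooner. Proof-carrying data from arithmetized random oracles. *EUROCRYPT*, 2023.

[7] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 2015.

[8] T. Gur, J. O'Connor, and N. Spooner. Perfect zero-knowledge PCPs for #P. *STOC*, 2024.

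[9] J. Harviainen, P. Kaski, and M. Koivisto. Trustworthy Monte Carlo. *NeurIPS*, 2022.

[10] A. Juma, V. Kabanets, C. Rackoff, and A. Shpilka. The black-box query complexity of polynomial summation. *Computational Complexity*, 2009.

[11] K. Konstantinidis and A. Ramamoorthy. ByzShield: An efficient and robust system for distributed training. *MLSys*, 2021.

[12] R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 2nd edition, 1997.

[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.

[14] A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.

[15] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 1996.

[16] R. Williams. Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. *CCC*, 2016.

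[17] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

[18] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr. Lagrange coded computing: Optimal design for resiliency, security, and privacy. *AISTATS*, 2019.
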